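# A One-Dimensional Gaussian Law for the Inverse Stability of Large Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse stability region of a grid consists of the operating conditions that attract a given post-fault state. The energy criterion certifies only a part of it with bounded energy, while the energy of renewable forecast errors can grow with the number $n$ of buses. We estimate the probability of the true region in this regime. We treat the lossless fixed-voltage model on any connected graph with bounded degrees and comparable parameters, after a fault of bounded energy. The injection error is Gaussian, constant during the transient, and has covariance at most $\sigma^2$ times the network Laplacian. Let $F$ be the Euclidean norm of the relative line loadings, and let $\sigma^2(\log n+F)$ be below a constant. Then the $\Phi(\beta)$-quantile of the peak line angle equals its worst value over errors of at most $\beta$ standard deviations, up to $O(\sigma\sqrt{\log n}+\sigma^2F)$. Here $\Phi$ is the scalar normal distribution function, $\beta\sigma$ is bounded, and both the forecast angles and the worst value lie below a fixed angle smaller than $\pi/2$. The certifiable $\sigma$ thereby rises from order $n^{-1/2}$ to $n^{-1/4}$, and to $(\log n)^{-1/2}$ after a small deterministic correction of the injections. Both orders are optimal over this class of grids.

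## I. Introduction

Wind and solar plants add a small forecast error at each of a large number of buses. No single error need be dangerous, but their total energy grows with the size of the grid. The energy needed to pull one bus out of step does not grow. A stability test that compares these two energies must therefore reject almost every scenario on a large enough grid.

Vu, Nguyen, Megretski, Slotine and Turitsyn [1] posed the *inverse stability problem*: find the equilibrium points (EPs) that attract a given state. Their estimate uses the energy function and the sector bounds of [2]. Chertkov [3] recently computed the critical energy of this criterion exactly by convex programming. Both certificates are subject to the obstruction above.

Probabilistic work has followed other routes. Chance-constrained optimal power flow (OPF) [4], [5] and the concentration bounds of [6] concern static flows. Large-deviation methods treat a fixed network under weak noise (e.g., [7]). The risk estimates of [8] use the linear transient response. We know of no earlier guarantee for the nonlinear transient, on general topologies and for all time, when the typical error has unbounded energy.

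This paper gives such a guarantee for lossless grids with bounded degrees and comparable parameters, under Gaussian errors and faults of bounded energy. Below a threshold on the error, whose order we determine, a typical error is small on every line at every time and barely interacts with the fault. It follows that a certified ellipsoid of injections is worth as much probability as a *half-space* at the same distance. In reliability terms, the first-order estimate of Hasofer and Lind [9] is exact up to a small shift of the angle limit. Under these assumptions we obtain three applications:

- **Robust stability assessment:** A secure forecast trajectory implies a failure probability of at most $e^{-c/\sigma^2}$. The inverse stability region then fills almost all of an ellipsoid whose radius is at least of order $n^{1/4}$.
- **Chance-constrained OPF:** A joint chance constraint over all lines and all time follows from a static constraint with a scalar normal quantile.
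- **Corrective action without measurement:** One schedule of size $O(\sigma^2)$ per bus, common to all errors and faults, removes the dependence on $F$.

Several tools are borrowed. Splitting a solution into a random part and a part of bounded energy, and subtracting the mean of the nonlinearity, are ideas from dispersive equations with random data [10], [11]. We also use Hölder maximal regularity [12], Gaussian isoperimetry and concentration [13], [14], and the time-weighted energies familiar from gradient flows and damped waves.

## II. Inverse stability problem under random injections

The grid is a connected graph with $n\ge2$ buses and oriented lines $e$. Its incidence matrix $B$ maps the real-valued bus angles $\delta$ to the line angles $\theta=B\delta$. The structure-preserving model [15] is
$$M\ddot\delta+D\dot\delta+B^\top A\sin(B\delta)=p. \tag{1}$$
Here $M,D,A$ are diagonal with entries $m_k,d_k,a_e$, and $m_k=0$ at load buses. All injections are balanced: $\mathbf 1^\top p=0$. Functions and products of vectors act componentwise, and $\|\cdot\|$ is the Euclidean or operator norm. Put
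$$L=B^\top AB,\qquad \|q\|_*=(q^\top L^\dagger q)^{1/2}.$$

The state consists of the angles and the generator speeds. Let $\delta(t;p)$ be the solution that starts at a given fault-cleared state $\delta_0$. Since the sine is increasing on $[-\pi/2,\pi/2]$, each $p$ has at most one EP in $\mathcal P=\{\|B\delta\|_\infty\le\pi/2\}$, up to a uniform shift. We therefore describe the inverse stability region through injections:
$$\mathcal A(\delta_0)=\{p:\ \text{the state converges to an EP in the interior of }\mathcal P\}.$$

Fix a time $T\ge0$ and define the *peak angle*
$$\Theta(p)=\sup_{t\ge T}\|B\delta(t;p)\|_\infty .$$
Swings beyond $\pi/2$ are allowed before $T$. An injection belongs to $\mathcal A(\delta_0)$ exactly when $\Theta(p)<\pi/2$ for some $T$ (Appendix D).

Fix $\kappa\ge1$, $H>0$ and $0<\lambda<\pi/2$. We assume throughout:

**(H1)** Every degree is at most $\kappa$. All $a_e$, all $d_k$ and all nonzero $m_k$ lie in $[1/\kappa,\kappa]$.

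**(H2)** The forecast $\bar p$ has an EP $\bar\delta$ whose line angles $\bar\theta$ satisfy $\|\bar\theta\|_\infty\le\lambda$. The fault-cleared state satisfies $\|B\delta(0)-\bar\theta\|+\|M\dot\delta(0)\|\le H$.

**(H3)** The actual injection is $\bar p+w$, where $w$ is constant in time and centered Gaussian with covariance $\Sigma\preceq\sigma^2L$, $\sigma>0$.

Write $w=Sg$, where $S=\Sigma^{1/2}$ and $g$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$. Then $\|Sg\|_*\le\sigma\|g\|$. For example, let each bus have an independent error of variance $s^2$ that is balanced by a neighboring bus. Then (H3) holds with $\sigma^2=2\kappa s^2$. The loading of the grid is measured by
$$F=\|\sin\bar\theta\|\le\sqrt{\kappa n}.$$
The letters $c,C$ denote positive constants that depend **only on $\kappa,\lambda,H,T$**. They may change from line to line.

- **Probabilistic Inverse Stability Problem:** *Given $\delta_0$, determine the distribution of $\Theta(\bar p+w)$, and bound the probability that $\bar p+w\in\mathcal A(\delta_0)$, uniformly in the size and topology of the grid.*

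## III. Energy function and probabilistic inverse stability certificate

### A. Reach of the energy criterion

For an EP $\delta^*\in\mathcal P$ with line angles $\theta^*$, the energy function is
$$E(\delta,\delta^*)=\tfrac12\dot\delta^\top M\dot\delta+\sum_e a_e\int_{\theta_e^*}^{\theta_e}(\sin s-\sin\theta_e^*)\,ds .$$
The certificates of [1], [3] require $\delta_0\in\mathcal P$ and $E(\delta_0,\delta^*)<\min_{\partial\mathcal P}E(\cdot,\delta^*)$.

Turning a single bus by at most $\pi$ reaches $\partial\mathcal P$, so this minimum is at most $\kappa^2\pi^2/2$. On $\mathcal P$, each integral is at least $\frac12(\sin\theta_e-\sin\theta_e^*)^2$. Hence every certified injection satisfies
$$\|p-\bar p\|_*\le C. \tag{2}$$
For $\Sigma=\sigma^2L$, the variable $\|w\|_*^2/\sigma^2$ is chi-square with $n-1$ degrees of freedom. The certified probability thus tends to zero as soon as $\sigma\sqrt n\to\infty$.

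### B. Probabilistic certificate

The worst peak angle over errors of at most $\beta$ standard deviations is the deterministic quantity
$$\Theta^*(\beta)=\sup_{\|h\|\le\beta}\Theta(\bar p+Sh).$$
Our main result identifies it with a quantile of the random peak angle.

**Theorem 1.** *There are $c,C$ with the following property. Assume (H1)–(H3) and*
$$\sigma^2(\log n+F)\le c. \tag{3}$$
*Put $\varepsilon=C(\sigma\sqrt{\log n}+\sigma^2F)$. Then $\lambda+\varepsilon<\pi/2$, and for every $\beta\in[0,H/\sigma]$ with $\Theta^*(\beta)\le\lambda$,*
$$\mathbb P\{\Theta(\bar p+w)<\Theta^*(\beta)-\varepsilon\}\ \le\ \Phi(\beta)\ \le\ \mathbb P\{\Theta(\bar p+w)\le\Theta^*(\beta)+\varepsilon\}. \tag{4}$$
*In particular, $\mathbb P\{\bar p+w\in\mathcal A(\delta_0)\}\ge\Phi(\beta)$.*

The ball $\|h\|\le\beta$ has negligible probability when $\beta\ll\sqrt n$. It nevertheless governs the quantile, because of the following superposition principle for the nonlinear system.

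**Theorem 2.** *Assume (H1)–(H3) and (3). There is a compact set $\Omega\subset\mathbb R^n$ with $\gamma(\Omega)\ge\frac12$, independent of $\delta_0$, such that*
$$\sup_{t\ge0}\|B\delta(t;p+Sg)-B\delta(t;p)\|_\infty\le\varepsilon$$
*for every $g\in\Omega$ and every $p$ with $\|p-\bar p\|_*\le H$ and $\Theta(p)\le\lambda$.*

Neither term of (3) can be improved by more than a constant factor.

**Theorem 3.** *There are two sequences of grids with $n\to\infty$ that satisfy (H1)–(H3) with $\kappa=3$, $\lambda=\pi/6$ and $\delta_0=\bar\delta$ at rest, such that*

1. *in the first, $F=0$ and $\sigma^2\log n=1$;*
2. *in the second, $F$ has order $\sqrt n$ and $\sigma^2F=200$.*

*In both, the probability that $\bar p+w$ has an EP in $\mathcal P$ tends to zero. In the first, this remains so after any deterministic balanced vector is added to the injection.*

*Proofs:* See the Appendix. $\square$

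**Remark 1.** The model has no losses or voltage dynamics, and $\delta_0$ does not depend on $w$. We have not evaluated the constants numerically. Every balanced centered Gaussian error satisfies (H3) with $\sigma^2$ equal to the largest eigenvalue of $L^\dagger\Sigma$, whereas its mean energy $\mathbb E\|w\|_*^2$ is the trace. The gain over (2) is therefore large when many modes fluctuate. There is none when a few long-distance transfers dominate.

## IV. Applications of the probabilistic certificate

### A. Robust stability assessment

An operator usually knows the trajectory under the forecast. This one trajectory certifies almost all scenarios.

**Corollary 1.** *Assume (H1), (H2) and $\Theta(\bar p)\le\lambda$.*

1. *Under (H3) and (3), with a possibly smaller $c$, we have $\mathbb P\{\bar p+w\notin\mathcal A(\delta_0)\}\le e^{-c/\sigma^2}$.*
2. *The region $\mathcal A(\delta_0)$ contains all but a fraction $n^{-10}$ of the volume of the ellipsoid*
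$$\|p-\bar p\|_*\le R,\qquad R=c\sqrt{n/(\log n+F)}.$$

*Proof:* Put $\lambda'=(\lambda+\pi/2)/2$. By Lemma 2 of the Appendix, Lemma 3 applies to the reference $\delta(t;\bar p)$ with the constant residual $r=-BL^\dagger Sh$. It gives $\Theta^*(c_1/\sigma)\le\lambda'$ for a small constant $c_1\le H$. Theorem 1, with $\lambda'$ in place of $\lambda$, bounds the failure probability by $\Phi(-c_1/\sigma)\le e^{-c_1^2/2\sigma^2}$.

For the second claim take $\Sigma=\sigma^2L$ and $\sigma=R/\sqrt{n-1}$. By Stirling's formula, the uniform density on the ellipsoid is at most $C\sqrt n$ times the density of $\bar p+w$. Finally, $C\sqrt n\,e^{-c_1^2/2\sigma^2}\le n^{-10}$ when the constant in $R$ is small. $\square$

The radius $R$ is at least of order $n^{1/4}$, while the radius in (2) is bounded.

### B. Chance-constrained OPF

Suppose the dispatch must survive a given fault with probability $1-\alpha\ge\frac12$. Take $T=0$ and assume $\|B\delta(0)\|_\infty<\lambda$. Let $U(\delta)=-\sum_ea_e\cos(B\delta)_e$, and let $K_0$ be the initial kinetic energy. With $\beta=\Phi^{-1}(1-\alpha)$, impose
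$$\bar p^\top(y-\delta(0))+\beta\|S(y-\delta(0))\|<U(y)-U(\delta(0))-K_0\quad\text{whenever }\|By\|_\infty=\lambda. \tag{5}$$

This is the classical energy criterion for all injections $p=\bar p+Sh$ with $\|h\|\le\beta$. Indeed, $\frac12\dot\delta^\top M\dot\delta+U(\delta)-p^\top\delta$ does not increase, so none of these trajectories reaches the angle $\lambda$. Thus $\Theta^*(\beta)\le\lambda$.

If (H1)–(H3), (3) and $\beta\sigma\le H$ hold at the chosen dispatch, Theorem 1 applies. With probability at least $1-\alpha$, every line stays within $\lambda+\varepsilon$ for all time and the state converges. For $\alpha=10^{-6}$ we have $\beta\approx4.75$. An ellipsoid that itself held this probability would need $\beta$ of order at least $\sqrt{\operatorname{rank}\Sigma}$.

### C. Corrective action design

The term $\sigma^2F$ has a physical cause. The sine is curved at a loaded line, so symmetric angle errors change the mean flow by order $\sigma^2$. The network can focus these small changes on one line. They are, however, predictable and can be cancelled in advance.

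**Theorem 4.** *Assume (H1)–(H3) and only $\sigma^2\log n\le c$. There is a deterministic balanced schedule $p^{\rm c}(t)$, independent of $w$ and $\delta_0$, that converges as $t\to\infty$ and satisfies $\|p^{\rm c}(t)\|_\infty\le C\sigma^2$. When it is added to the perturbed injections $\bar p+w$ and $p+Sg$, Theorems 1 and 2 hold with $\varepsilon=C\sigma\sqrt{\log n}$.*

Here $\Theta^*$ and $\delta(t;p)$ still refer to the uncorrected system, and the corrected system converges to the EP of its limiting injection.

*Proof:* See the Appendix. $\square$

By Theorem 3, no deterministic correction can raise the order $(\log n)^{-1/2}$ on all grids.

## V. Conclusions

For lossless grids satisfying (H1)–(H3) with a secure forecast trajectory, the inverse stability region has high probability up to the error level $\sigma\asymp(\log n+F)^{-1/2}$. In this range the quantiles of the peak angle, below a fixed limit, are given up to $\varepsilon$ by a deterministic worst case over a bounded ellipsoid. The examples that show optimality fail because no EP exists in $\mathcal P$. Over this class of grids, transient stability therefore tolerates the same order of random error as static feasibility: $n^{-1/4}$ without correction and $(\log n)^{-1/2}$ with it.

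## VI. Appendix: Proofs of Theorems 1–4

By (H1), $\|B\|\le\sqrt{2\kappa}$ and $M\preceq\kappa^2D$. Write $\|z\|_Q^2=z^\top Qz$. A balanced $q$ equals $B^\top Af$ with $f=BL^\dagger q$ and $\|f\|\le\sqrt\kappa\|q\|_*$. We use the functional
$$J(z)=\tfrac12\|z\|_D^2+z^\top M\dot z,\qquad \dot J=\|\dot z\|_M^2+z^\top(M\ddot z+D\dot z).$$
In Lemmas 1 and 3 the constants also depend on the parameters $K,\lambda'$ named there.

### A. Deterministic estimates

**Lemma 1.** *Let $\omega$ be a smooth solution of $M\ddot\omega+D\dot\omega+B^\top W(t)B\omega=0$ on $[0,\infty)$, with $W$ diagonal. Suppose*
$$K^{-1}I\preceq W\preceq KI,\qquad \|\dot W\|\le K\|B\omega\|,\qquad \|\omega(0)\|+\|M\dot\omega(0)\|+\int_0^\infty\|\omega\|^2\le K.$$
*Then $E=\frac12\|\dot\omega\|_M^2+\frac12\|B\omega\|_W^2$ satisfies $E(t)\le C(1+t)^{-2}$.*

*Proof:* Differentiation gives
$$\dot E\le-\|\dot\omega\|_D^2+C\|B\omega\|E. \tag{6}$$
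Put $V=4\kappa^2E+J(\omega)$. Since $|\omega^\top M\dot\omega|\le\frac14\|\omega\|_D^2+2\kappa^2E$, we have $E\le V\le C(E+\|\omega\|^2)$. Moreover,
$$\dot V\le-2E+C\|\omega\|E\le-E+C_0\|\omega\|^2V.$$
The factor $\mu(t)=\exp(-C_0\int_0^t\|\omega\|^2)$ lies in $[c,1]$, and $(\mu V)'\le-cE$. Hence $V\le C$ and $\int_0^\infty E\le C$, so $\int_0^\infty V\le C$. Integrating $((1+t)\mu V)'\le V-c(1+t)E$ now gives $\int_0^\infty(1+t)E\le C$.

For $t\ge2$ choose $s\in[t/2,t]$ with $E(s)\le Ct^{-2}$. By (6), $\dot E\le CE^{3/2}$. Therefore
$$\sqrt{E(t)}\le\sqrt{E(s)}+C\int_s^tE\le C/t.$$
For $t\le2$ use $E\le V\le C$. $\square$

**Lemma 2.** *If $\|p-\bar p\|_*\le H$ and $\Theta(p)\le\lambda$, then $\theta(t)=B\delta(t;p)$ satisfies $\|\theta-\bar\theta\|+(1+t)\|\dot\theta\|\le C$ for all $t\ge0$.*

*Proof:* Write $p-\bar p=B^\top Af$ with $\|f\|\le C$. Then
$$M\ddot\delta+D\dot\delta=B^\top A(f+\sin\bar\theta-\sin\theta),$$
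so $\|\dot\delta\|+\|M\ddot\delta\|\le C(1+\|\theta-\bar\theta\|+\|M\dot\delta\|)$. Gronwall's inequality and (H2) bound all these quantities by $C$ on $[0,T]$.

The function
$$\tfrac12\|\dot\delta\|_M^2+\sum_ea_e\int_{\bar\theta_e}^{\theta_e}(\sin s-\sin\bar\theta_e-f_e)\,ds$$
has derivative $-\|\dot\delta\|_D^2$ and is at most $C$ at time $T$. For $t\ge T$ it is at least $c\|\theta-\bar\theta\|^2-C$. Hence $\|\theta-\bar\theta\|\le C$ and $\int_T^\infty\|\dot\delta\|^2\le C$. Apply Lemma 1 to $\omega(t)=\dot\delta(T+t)$, with $W(t)=A\operatorname{diag}(\cos\theta(T+t))$. $\square$

The next lemma turns an approximate solution into an exact one. It places no bound on the total energy of the approximate solution.

**Lemma 3.** *Let $\lambda'<\pi/2$. Suppose that $\hat\delta$, with line angles $\psi=B\hat\delta$, solves*
$$M\ddot{\hat\delta}+D\dot{\hat\delta}+B^\top A(\sin\psi-r(t))=p(t).$$
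*Suppose that $\|\psi(t)\|_\infty\le\lambda'$ for $t\ge T$, and that for all $t\ge0$*
$$(1+t)\|\dot\psi\|_\infty\le K,\qquad \|r\|+(1+t)\|\dot r\|\le\rho\le c .$$
*Then the solution $\delta$ of (1) with injection $p(t)$ and the same initial state satisfies $\|B\delta-\psi\|\le C\rho$ for all $t\ge0$.*

*Proof:* The difference $z=\delta-\hat\delta$ and its line angles $y=Bz$ obey
$$M\ddot z+D\dot z+B^\top A[\sin(\psi+y)-\sin\psi+r]=0.$$
Put
$$\mu=\tfrac12(\pi/2-\lambda'),\qquad \alpha=\cos(\lambda'+\mu),\qquad b=\frac{K+3}{2\alpha},\qquad t_0=\max\{T,(2b+1)\kappa^2\}.$$
On $[0,t_0]$, Gronwall's inequality gives $\|z\|+\|\dot z\|\le C\rho$.

Consider the maximal interval after $t_0$ on which $\|y\|_\infty\le\mu$. On it, the function
$$\Pi=\sum_ea_e\int_0^{y_e}(\sin(\psi_e+s)-\sin\psi_e)\,ds$$
lies between $\frac\alpha2\|y\|_A^2$ and $\frac12\|y\|_A^2$. Let $E=\frac12\|\dot z\|_M^2+\Pi+r^\top Ay$. Using $|\partial\Pi/\partial\psi_e|\le a_ey_e^2/2$, we obtain
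$$t\dot E\le-t\|\dot z\|_D^2+\tfrac K2\|y\|_A^2+C\rho\|y\|_A,\qquad \dot J\le\|\dot z\|_M^2-\alpha\|y\|_A^2+C\rho\|y\|_A .$$
By the choice of $b$ and $t_0$, the function $V=tE+bJ(z)$ satisfies
$$\dot V\le-\|y\|_A^2+C\rho\|y\|_A\le C\rho^2 .$$
Since $V(t_0)\le C\rho^2$, it follows that $V(t)\le C\rho^2t$. Also $J\ge-\frac{\kappa^2}2\|\dot z\|_M^2$, so $V\ge t(\Pi+r^\top Ay)$. Thus $\frac\alpha2\|y\|_A^2-C\rho\|y\|_A\le C\rho^2$, which gives $\|y\|\le C\rho$. For small $\rho$ this is below $\mu$, so the interval is infinite. $\square$

### B. The linearized network

From now on $W=A\operatorname{diag}(\cos\bar\theta)$. Given an input $f(t)$ on the lines, let $v$ solve
$$M\ddot v+D\dot v+B^\top WBv=B^\top Wf \tag{7}$$
from the zero state. Put $\mathcal Gf=Bv$. Then $\mathcal Gf(t)=(G*f)(t)=\int_0^tG(t-s)f(s)\,ds$ for a smooth matrix kernel $G$.

For $0\le s<t$ let $\tau(s,t)=\sqrt{(t-s)/(1+t)}$. Put $\Gamma f=(1+t)\dot f$ and
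$$[f]=\sup_t\|f(t)\|+\sup_{s<t}\frac{\|f(t)-f(s)\|}{\tau(s,t)},\qquad \|f\|_X=[f]+[\Gamma f],\qquad \|f\|_Y=\max_e\|f_e\|_X .$$
Let $X$ be the Banach space of $C^1$ functions with $\|f\|_X<\infty$. The $X$-norm measures all lines together, and the $Y$-norm measures the worst single line.

**Lemma 4.** *With $\nu=c/n^2$,*
$$\Big\|\int_0^tG\Big\|\le C,\qquad \|G^{(j)}(t)\|\le C\min\{(1+t)^{-j-1},e^{-2\nu t}\}\quad(j=0,1,2). \tag{8}$$
*Moreover, $\|\mathcal Gf\|_X\le C\|f\|_X$.*

*Proof: Kernel bounds.* For a solution of (7) with $f=0$ and any initial state, put
$$E_j=\tfrac12\|v^{(j+1)}\|_M^2+\tfrac12\|Bv^{(j)}\|_W^2.$$
Then $\dot E_0=-\|\dot v\|_D^2$, and the equation gives $\|\dot v\|+\|M\ddot v\|\le C\sqrt{E_0}$. Lemma 1 for $\omega=\dot v$, together with homogeneity, yields $E_1(t)\le CE_0(0)(1+t)^{-2}$. Derivatives of solutions are solutions. Applying this bound on $j$ consecutive intervals of length $t/j$ gives
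$$E_j(t)\le CE_0(0)(1+t)^{-2j},\qquad j\le3 .$$

The entries of any vector $z$ differ by at most $\sqrt n\|Bz\|$. Also $\mathbf 1^\top D\dot v=-\mathbf 1^\top M\ddot v$. Hence $\|\dot v\|\le Cn\sqrt{E_1}$. Multiplying the equation by $v$ minus its mean then gives $\|Bv\|\le Cn^2\sqrt{E_1}$. Thus $E_0\le Cn^4E_1$, so $E_0$ halves in time $Cn^2$. It follows that $E_j(t)\le CE_0(t)\le CE_0(0)e^{-4\nu t}$.

For a constant input $f$, the solution of (7) is $v^*+v$. Here $Bv^*$ is the $W$-orthogonal projection of $f$ on the range of $B$, and $v$ is unforced with $E_0(0)\le C\|f\|^2$. Since $(\int_0^tG)f=Bv^*+Bv$ and $G^{(j)}f=Bv^{(j+1)}$, we get (8).

*Hölder bound.* Put $I(t)=\int_0^tG$. From
$$(G*f)(t)=I(t)f(t)+\int_0^tG(t-u)(f(u)-f(t))\,du$$
we get $\|(G*f)(t)\|\le C[f]$. This also bounds the Hölder quotient when $h=t-s\ge(1+t)/2$. Otherwise $1+s\ge(1+t)/2$, and $(G*f)(t)-(G*f)(s)$ equals
$$\begin{aligned}&(I(t)-I(s))f(s)+I(h)(f(t)-f(s))+\int_s^tG(t-u)(f(u)-f(t))\,du\\&\qquad+\int_0^s(G(t-u)-G(s-u))(f(u)-f(s))\,du .\end{aligned}$$
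By (8), each of the first three terms has norm at most $C[f]\tau(s,t)$. The last has norm at most
$$C[f](1+s)^{-1/2}\int_0^\infty\min\{u^{-1},hu^{-2}\}\,u^{1/2}\,du\le C[f]\tau(s,t).$$
So $[G*f]\le C[f]$.

This argument used only the bounds on $I$, $G$ and $G'$ that do not involve $\nu$. The kernel $(tG)'$ satisfies the same bounds. Integration by parts gives
$$\Gamma(G*f)=G(t)f(0)+G*\Gamma f+(tG)'*f,$$
and $[G(\cdot)f(0)]\le C\|f(0)\|$. This proves the last claim. $\square$

### C. Response to a typical error

We use Gaussian concentration [14]. An $\ell$-Lipschitz function on $\mathbb R^n$ has variance at most $\ell^2$ under $\gamma$. It deviates from its mean by more than $z\ell$ with probability at most $2e^{-z^2/2}$.

Suppose $\psi$ is $\ell$-Lipschitz only on a set $\Omega$ with $\gamma(\Omega)\ge\frac12$. Extend it to $\mathbb R^n$ with the same constant. The mean of the extension is within $2\ell$ of $\mathbb E[\psi\mid\Omega]$, so
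$$\gamma\{g\in\Omega:\ |\psi(g)-\mathbb E[\psi\mid\Omega]|>(2+z)\ell\}\le2e^{-z^2/2}. \tag{9}$$

Put $f_g=W^{-1}ABL^\dagger Sg$. Then $B^\top Wf_g=Sg$ and $\|f_g\|\le C\sigma\|g\|$. For $\iota\in\{0,1\}$ define
$$N(x)=x-\sin x+\iota\tan\bar\theta\,(1-\cos x).$$
Each component satisfies $N_e(0)=N_e'(0)=0$ and $|N_e''|,|N_e'''|\le C$. Therefore
$$\|N(x)-N(\tilde x)\|_X\le C\eta\|x-\tilde x\|_X\qquad\text{if }\|x\|_Y,\|\tilde x\|_Y\le\eta\le1. \tag{10}$$
Indeed, $N(x)-N(\tilde x)=b\,(x-\tilde x)$ with $b=\int_0^1N'(\tilde x+s(x-\tilde x))\,ds$. The chain rule gives $\|b\|_Y\le C\eta$, and the product rule gives $\|by\|_X\le C\|b\|_Y\|y\|_X$.

We also need the seminorm $|y|_4=(\sum_e y_e^4\sin^2\bar\theta_e)^{1/4}$, which is at most $\|y\|$.

**Lemma 5.** *Let $\sigma^2\log n\le c$. There are a compact set $\Omega$ with $\gamma(\Omega)\ge\frac12$ and a deterministic $u\in X$ such that, for each $g\in\Omega$, some $x,r_0\in X$ satisfy*
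$$x=\mathcal G\big(f_g+N(x)-u+r_0\big),\qquad\|r_0\|_X\le C\sigma, \tag{11}$$
$$\|x\|_Y\le C\sigma\sqrt{\log n},\qquad \sup_t\big(|x|_4^2+|\Gamma x|_4^2\big)\le C\sigma^2(F+\log n). \tag{12}$$
*Moreover, $\|u(t)\|_\infty\le C\sigma^2$, the derivative $\dot u$ decays exponentially, and $u=0$ if $\iota=0$.*

*Proof:* Let $C_1\ge1$ dominate the norm of $\mathcal G$ on $X$, the constant in (10), and the constant in the bound on $f_g$. Put
$$\ell=2C_1^2\sigma,\qquad \eta=C_2\sigma\sqrt{\log n},\qquad j_*=\lceil\log_2n\rceil\le n.$$
The constant $C_2$ is fixed in Step 3. We then take $c$ so small that $\eta\le1/(4C_1^2)$. The estimates that determine $C_2$ use no other property of $\eta$.

Start with $\Omega_0=\{\|g\|^2\le8n\}$, which has measure at least $7/8$, and $x^0=0$. For $j\le j_*$ we construct decreasing compact sets $\Omega_j=-\Omega_j$ and $\ell$-Lipschitz maps $x^j:\Omega_j\to X$ with $\|x^j\|_Y\le\eta$. Each step removes measure at most $1/(4n)$, so $\gamma(\Omega_j)\ge\frac12$ throughout.

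Let $\mathbb E_j$ denote expectation conditional on $\Omega_j$. On $\Omega_j$ define
$$u^j=\mathbb E_jN(x^j),\qquad \varphi^j=f_g+N(x^j)-u^j,\qquad x^{j+1}=\mathcal G\varphi^j .$$

*Step 1: dependence on $g$.* By (10), $\varphi^j$ is $2C_1\sigma$-Lipschitz. Hence $x^{j+1}$ is $\ell$-Lipschitz. Since $\Omega_j$ is symmetric, $\mathbb E_j\varphi^j=0$ and $\mathbb E_jx^{j+1}=0$. The diameter of $\Omega_0$ then gives $\|\varphi^j\|_X\le C\sigma\sqrt n$.

*Step 2: reduction to finitely many times.* We have
$$\dot x^{j+1}=G\varphi^j(0)+G*\dot\varphi^j,\qquad \ddot x^{j+1}=G'\varphi^j(0)+G(0)\dot\varphi^j+G'*\dot\varphi^j .$$
Lemma 4 and Step 1 give $\|\dot x^{j+1}\|+\|\ddot x^{j+1}\|\le C\sigma\sqrt n$.

Next let $P_j$ be the supremum of $e^{\nu t}\|\dot x^j\|$ over $t\ge0$ and $g\in\Omega_j$. Then $\|\dot\varphi^j\|\le CP_je^{-\nu t}$, and (8) gives
$$e^{\nu t}\big(\|\dot x^{j+1}\|+\|\ddot x^{j+1}\|\big)\le C\sigma\sqrt n+Cn^2P_j .$$
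Since $P_0=0$ and $j\le j_*$, induction bounds the right side by $\sigma e^{C\log^2n}$.

Use the first bound for $t\le C'n^3$ and the second for larger $t$, where $C'$ is a large constant. For both $y=x^{j+1}$ and $y=\Gamma x^{j+1}$ we obtain
$$\|\dot y(t)\|\le\sigma Q(1+t)^{-2},\qquad Q=\lceil Cn^{10}\rceil .$$
Thus $y$ is $\sigma Q$-Lipschitz in the variable $\zeta=1/(1+t)$. Call $t$ a *grid time* if $Q^2\zeta$ is an integer. There are $Q^2$ grid times, and every value of $y$ is within $\sigma/Q$ of its value at one of them.

We claim that $[y_e]$ exceeds the same expression restricted to grid times by at most $3\sigma$. Note that $\tau(s,t)^2=1-\zeta_t/\zeta_s\ge\zeta_s-\zeta_t$. If $\zeta_s-\zeta_t\le Q^{-2}$, the increment of $y_e$ is at most $\sigma\tau(s,t)$. Otherwise round $s$ and $t$ inward to grid times. This does not increase $\tau$, and it changes the increment by at most $2\sigma/Q\le2\sigma\tau(s,t)$. The claim follows.

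*Step 3: concentration.* For both choices of $y$, all lines $e$ and all grid times $s<t$, consider the following functions of $g$:
$$y_e(t),\qquad \frac{y_e(t)-y_e(s)}{\tau(s,t)},\qquad |y(t)|_4 .$$
There are at most $Cn^{41}$ of them, and each is $\ell$-Lipschitz on $\Omega_j$. Those of the first two kinds have conditional mean zero. By (9), $\mathbb E_jy_e(t)^4\le C\sigma^4$. Hence $\mathbb E_j|y(t)|_4\le C\sigma\sqrt F$.

Apply (9) with $z=C\sqrt{\log n}$. Outside a relatively open set of measure at most $1/(8n)$, all these functions are within $C\sigma\sqrt{\log n}$ of their conditional means. Remove this set and its negative to obtain $\Omega_{j+1}$. By Step 2, $x^{j+1}$ satisfies (12) on $\Omega_{j+1}$, with constants independent of $j$ and $C_2$. Taking $C_2$ to be the first constant in (12) closes the induction.

*Step 4: the residual.* Put $\varphi^{-1}=0$ and $\Delta_j=\sup_{\Omega_j}\|\varphi^j-\varphi^{j-1}\|_X$. For $j\ge1$ and $Z=N(x^j)-N(x^{j-1})$,
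$$\varphi^j-\varphi^{j-1}=Z-\mathbb E_jZ-\mathbb E_j\varphi^{j-1}.$$
By (10), $\|Z\|_X\le C_1^2\eta\Delta_{j-1}\le\Delta_{j-1}/4$. Since $\mathbb E_{j-1}\varphi^{j-1}=0$ and $\gamma(\Omega_{j-1}\setminus\Omega_j)\le1/(4n)$, Step 1 gives $\|\mathbb E_j\varphi^{j-1}\|_X\le C\sigma$. Thus $\Delta_j\le\Delta_{j-1}/2+C\sigma$. As $\Delta_0\le C\sigma\sqrt n$, we get $\Delta_{j_*}\le C\sigma$.

Take $\Omega=\Omega_{j_*}$, $x=x^{j_*}$, $u=u^{j_*}$ and $r_0=\varphi^{j_*-1}-\varphi^{j_*}$. Then (11) and (12) hold. The bound on $u$ follows from $|N_e(x_e)|\le Cx_e^2$ and the moment bound in Step 3. Its derivative decays exponentially by Step 2. If $\iota=0$, then $N$ is odd. By induction every $x^j$ is then odd in $g$, and every $u^j$ vanishes. $\square$

### D. Proofs of Theorems 1, 2 and 4

*Superposition.* Apply Lemma 5 with $\iota=0$ for Theorem 2 and with $\iota=1$ for Theorem 4. Put $p^{\rm c}=-B^\top Wu$. It vanishes for $\iota=0$ and has the properties stated in Theorem 4 for $\iota=1$. Neither $\Omega$ nor $p^{\rm c}$ depends on $\delta_0$.

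Fix $g\in\Omega$ and $p$ as in Theorem 2, and write $\theta=B\delta(\cdot\,;p)$. Let $v$ solve (7) with the input in (11), so that $Bv=x$. Then $\hat\delta=\delta(\cdot\,;p)+v$ starts at $\delta_0$. It solves the equation of Lemma 3 with injection $p+Sg+p^{\rm c}(t)$ and residual
$$\begin{aligned}r&=\sin(\theta+x)-\sin\theta-\cos\bar\theta\,(x-N(x)-r_0)\\&=r_1-(1-\iota)\sin\bar\theta\,(1-\cos x)+r_0\cos\bar\theta,\end{aligned}$$
where
$$r_1=\sin(\theta+x)-\sin\theta-\sin(\bar\theta+x)+\sin\bar\theta .$$

On each line,
$$|r_1|\le|\theta-\bar\theta||x|,\qquad |\dot r_1|\le|\dot\theta||x|+|\theta-\bar\theta||\dot x|.$$
Lemma 2 and (12) therefore give $\|r_1\|+\|\Gamma r_1\|\le C\sigma\sqrt{\log n}$. For the second term of $r$,
$$\|\sin\bar\theta\,(1-\cos x)\|\le\tfrac12|x|_4^2,\qquad \|\Gamma(\sin\bar\theta\,(1-\cos x))\|\le|x|_4\,|\Gamma x|_4 .$$
By (11) and (12), we conclude that
$$\|r\|+\|\Gamma r\|\le\rho:=C\big(\sigma\sqrt{\log n}+(1-\iota)\sigma^2F\big).$$

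The line angles $\psi=\theta+x$ satisfy $(1+t)\|\dot\psi\|_\infty\le C$. For small $c$ they also satisfy $\|\psi\|_\infty\le(\lambda+\pi/2)/2$ when $t\ge T$. By Lemma 3, the true line angles are within $C\rho$ of $\theta+x$. Hence they are within $\varepsilon$ of $\theta$ on every line. This proves Theorem 2 and its corrected version. Decreasing $c$ ensures $\lambda+\varepsilon<\pi/2$.

*Quantiles.* The following argument applies with or without the correction. If $\|h\|\le\beta$, then $p=\bar p+Sh$ meets the conditions of Theorem 2. For every Gaussian vector in $\Omega+h$, the peak angle is thus within $\varepsilon$ of $\Theta(\bar p+Sh)$.

The Gaussian isoperimetric inequality [13] states that the $\beta$-neighborhood of a set of measure at least $\frac12$ has measure at least $\Phi(\beta)$. Applied to $\Omega$, it gives the right inequality in (4).

For the left inequality, use
$$\gamma(\Omega+h)=\int_\Omega e^{-h^\top g-\|h\|^2/2}\,d\gamma(g).$$
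For $h\ne0$, the half-space $\{h^\top g\ge0\}$ minimizes this integral among sets of measure at least $\frac12$. So $\gamma(\Omega+h)\ge\Phi(-\|h\|)\ge1-\Phi(\beta)$, which also holds for $h=0$. The peak angle is therefore below $\Theta(\bar p+Sh)-\varepsilon$ with probability at most $\Phi(\beta)$. Let $\Theta(\bar p+Sh)$ increase to $\Theta^*(\beta)$.

*Convergence.* Suppose $\sup_{t\ge T}\|B\delta\|_\infty<\pi/2$ under a balanced injection $p(t)$ whose derivative vanishes or decays exponentially. Then $B\delta$ is bounded. The function $\frac12\|\dot\delta\|_M^2+U(\delta)-p^\top\delta$ is bounded below and has derivative $-\|\dot\delta\|_D^2-\dot p^\top\delta$, whose last term is integrable.

Together with (1), this shows that $\dot\delta$ is bounded and square integrable. By (1) and its derivative, $\ddot\delta$ and $M\dddot\delta$ are bounded. Barbalat's lemma gives $\dot\delta\to0$ and $M\ddot\delta\to0$. Every limit point of the angles, up to a uniform shift, is then an EP for $p(\infty)$ in the interior of $\mathcal P$. That EP is unique, so the state converges. This completes Theorems 1 and 4. $\square$

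### E. Proof of Theorem 3

Take all $a_e=d_k=m_k=1$. In both examples $w=B^\top\xi$, where $\xi$ is a centered Gaussian vector on the lines with covariance at most $\sigma^2I$. Thus (H3) holds.

*First sequence.* Take a path with $\bar\delta=0$ and independent $\xi_e$ of variance $\sigma^2=1/\log n$. An EP must satisfy $\sin\theta_e=\xi_e$ on every line. It therefore exists with probability
$$\big(1-2\Phi(-\sqrt{\log n})\big)^{n-1}\to0 .$$
A deterministic injection shifts each required flow by a constant. This cannot increase the probability that the flow lies in $[-1,1]$.

*Second sequence.* We use a bounded-degree version of the parallel-path graph known from electrical flow algorithms [16]. Let $k\ge8$ be a power of two. Take two complete binary trees with $k$ leaves each. Join corresponding leaves by disjoint paths of $4k$ lines, and join the roots by a line $e_0$. Orient the lines down the first tree, along the paths, up the second tree and back through $e_0$. All degrees are at most 3, and $n$ has order $k^2$.

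Divide each path into $k$ groups of four lines. On group $i$ put
$$\bar\theta=\big(\tfrac\pi6,\tfrac\pi6,-\tfrac\pi6,-\tfrac\pi6\big),\qquad \xi=(\xi_i,-\xi_i,0,0),$$
where the $k^2$ variables $\xi_i$ are independent with variance $100/k$. On all other lines put $\bar\theta=\xi=0$. The angles $\bar\theta$ sum to zero along every path, so they come from bus angles. We have $F=k$ and $\sigma^2=200/k$.

With probability tending to one, all $|\xi_i|\le\frac18$, and $\sum_i\xi_i^2\ge50$ on every path. Suppose that this event occurs and that an EP in $\mathcal P$ has line angles $\theta$. Then $\chi=\sin\theta-\sin\bar\theta-\xi$ is a circulation, and $\chi_{e_0}\ge-1$.

Descend the first tree, always following the child line with the larger $\chi$. At depth $l$ we have $\chi\ge-2^{-l}$, and we reach a path with $\chi\ge-1/k$. Corresponding lines of the second tree carry the same $\chi$. These lines and $e_0$ form a directed cycle. Since $\arcsin(-s)\ge-\pi s/2$ for $s\in[0,1]$, the angles on $e_0$ and the chosen tree lines sum to at least $-3\pi/2$.

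On the chosen path, the angles of group $i$ sum to at least
$$\arcsin\big(\tfrac12-\tfrac1k+\xi_i\big)+\arcsin\big(\tfrac12-\tfrac1k-\xi_i\big)-2\arcsin\big(\tfrac12+\tfrac1k\big)\ \ge\ \frac{\xi_i^2}4-\frac6k .$$
Here we used $\arcsin''\ge\frac14$ and $\arcsin'\le\frac32$ on $[\frac14,\frac58]$. The angles around the cycle therefore sum to at least $\frac{50}4-6-\frac{3\pi}2>0$. They must sum to zero, which is a contradiction. $\square$
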